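# SEQUENTIAL SEARCH WITH DEPENDENT OVERLOOK PROBABILITIES: COST BOUNDS FOR THE CLASSICAL RULES

Claude

*Autonomous unpublished manuscript*

An object lies in one of $N$ boxes, and each search overlooks it with a random probability which the searcher then observes. Hall proved that the Blackwell–Black–Kadane rule minimizes the expected search cost when the boxes are independent and each satisfies a monotonicity condition. We require these hypotheses only conditionally on an unobserved parameter with an arbitrary prior. If the minimal cost is finite, the same rule then costs at most $6\pi/11<1.714$ times the minimum. Its worst-case ratio is at least $\pi/2$, and tends to $\pi/2$ as the cost spent in the correct box becomes a negligible part of the minimum. With neither hypothesis, an index rule applied in blocks has ratio at most 5, and its worst-case ratio tends to 2 in the same limit.

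**1. Introduction and summary.** An object has been placed in box $i$ with probability $p_i>0$, $1\le i\le N$. Each search of box $i$ costs $c_i>0$. If the object is there, the $k$th search misses it with probability $\alpha_{ik}$, a random variable whose value becomes known when the search is made. The array $\{\alpha_{ik}\}$ has a known law and is independent of the location of the object. We call $\{\alpha_{ik}\}_{k\ge1}$ its $i$th *row*. Let $\varphi_\sigma$ be the expected cost of finding the object under policy $\sigma$, and let $\varphi=\inf_\sigma\varphi_\sigma$. We assume throughout that $\varphi<\infty$.

The Blackwell–Black–Kadane (B.B.K.) rule $f$ always chooses a box with the greatest current probability of success per unit cost. The main theorem of Hall [3, Section 3, Theorem 3] says that $\varphi_f=\varphi$ if the rows are independent and each satisfies his strong monotonicity condition (S.M.C.). He also showed that $f$ may fail to be optimal when the overlook probabilities are merely unknown constants. In [4] he allowed dependent rows, again under a monotonicity condition, and maximized the probability of success within a given number of searches. For independent rows which are not monotone, an index rule is optimal; see Gittins [2] and, for search, Kelly [6].

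When both hypotheses fail, the closest work we know concerns scheduling. The searches of a box form a chain of jobs whose weights are revealed one at a time. Weighted round robin, which shares time among the chains in proportion to their remaining weights, is within a factor 4 of optimal by Lassota, Lindermayr, Megow and Schlöter [7], and within a factor 2 by Jäger and Warode [5]. That rule is not optimal even for known constant overlook probabilities, and these results give no bound for the classical rules.

We say that the *mixture condition* holds if Hall's hypotheses hold conditionally on an unobserved parameter $\theta$. The prior of $\theta$ is arbitrary, so a search of one box may be informative about all the others. Let $\varphi^*\le\varphi$ be the minimal expected cost for a searcher who is told $\theta$. Let $C$ be the expected cost for a searcher who is told the correct box. Our main result, Theorem 3.5, is that under the mixture condition

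$$\varphi_f\le\min\Big\{\frac{6\pi}{11}\varphi^*,\ \ \frac\pi2\varphi^*+5\sqrt{C\varphi^*}\Big\}.$$

It also gives $\varphi_f\le(\pi/2)\varphi^*$ if in addition the rows are independent, and a bound which reduces to Hall's theorem when $\theta$ is constant. In Section 4 the law of the array is arbitrary. We show that the index rule $\hat f$, recomputed from the posterior after each block of searches, satisfies

$$\varphi_{\hat f}\le\min\{5\varphi,\ \ 2\varphi+4\sqrt{C\varphi}\}.$$

The examples of Section 5 show that the leading constants $\pi/2$ and 2 are best possible, even against $\varphi$. We do not determine the exact worst cases when $C/\varphi$ is unrestricted. For $f$ under the mixture condition, the worst case lies between $\pi/2=1.570\ldots$ and $6\pi/11=1.713\ldots$.

**2. The model for the search problem with dependent boxes.** In this section the law of the array is arbitrary. For $k\ge0$ put

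$$w_{ik}=p_i\prod_{l=1}^k\alpha_{il},\qquad d_{ik}=w_{ik}-w_{i,k+1}.$$

We call $w_{ik}$ the *weight* of box $i$ after $k$ searches, and we call the $(k+1)$st search of box $i$ *search* $(i,k)$. Then $C=\sum_iC_i$, where $C_i=c_i\sum_kEw_{ik}$. Since $C\le\varphi<\infty$, we have $w_{ik}\to0$ a.s.

We let a policy run as though every search failed, stopping only if all weights vanish. Let $I_n$ be the box searched at stage $n$. A symbol such as $w_j$, without its second subscript, denotes the value just before that search. Given the array, the first $n-1$ searches fail with probability $\sum_jw_j$. This depends only on the observed entries, so failure carries no further information about the array, and $\varphi_\sigma=E\sum_nc_{I_n}\sum_jw_j$. As in the analysis of round robin in [9], we split the cost into pairs:

$$\varphi_\sigma\le C+\sum_{i\ne j}X_{ij}(\sigma),\qquad X_{ij}(\sigma)=E\sum_n1_{\{I_n=i\}}c_iw_j.\tag{2.1}$$

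If $\varphi_\sigma<\infty$, then a.s. every search $(i,k)$ with $w_{ik}>0$ is made, and equality holds in (2.1).

Next we give each box a clock, which is used only in the proofs. Let the $Z_{ik}$ be independent exponential variables with mean 1, independent of everything else. Put

$$a_{i0}=0,\qquad a_{i,k+1}=a_{ik}+c_iZ_{ik}/w_{ik},\qquad S_i(s)=w_{ik}\quad(a_{ik}\le s<a_{i,k+1}),$$

where $a_{i,k+1}=\infty$ if $w_{ik}=0$. The function $S_i$ decreases to 0 on $[0,\infty)$.

Suppose that $w_{ik}>0$ and that the random function $F\ge0$ does not depend on $Z_{ik}$. On integrating over $Z_{ik}$ alone, we find that

$$w_{ik}\int_{a_{ik}}^{a_{i,k+1}}F(s)\,ds\quad\text{and}\quad c_iF(a_{i,k+1})\quad\text{have the same mean},\tag{2.2}$$

namely $w_{ik}\int_0^\infty F(a_{ik}+s)e^{-w_{ik}s/c_i}ds$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(0,\infty)$. Then $E\|S_i\|^2=C_i$. Define

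$$S=\sum_iS_i,\qquad R=E\|S\|^2=C+\sum_{i\neq j}E\langle S_i,S_j\rangle<\infty.$$

We shall compare each rule with $R$, which plays the part of the cost of weighted round robin. The first theorem is the bound of Jäger and Warode [5] in the form we need.

THEOREM 2.1. $R\le2\varphi-C$.

PROOF. Let $\varphi_\sigma<\infty$ and fix $i\ne j$. Let $\omega_{ik}$ be the weight of box $j$ when $\sigma$ makes search $(i,k)$, and let $\omega_{jl}$ be the weight of box $i$ when it makes search $(j,l)$. Use the value 0 for a search which is never made.

If $w_{ik}w_{jl}>0$, both searches are made, and if $(i,k)$ is the earlier then $\omega_{ik}\ge w_{jl}$. So in every case $w_{ik}w_{jl}\le w_{ik}\omega_{ik}+w_{jl}\omega_{jl}$. Integration gives

$$\langle S_i,S_j\rangle\le\sum_kc_iZ_{ik}\omega_{ik}+\sum_lc_jZ_{jl}\omega_{jl}.$$

The right side has mean $X_{ij}(\sigma)+X_{ji}(\sigma)$. Hence $R-C\le2(\varphi_\sigma-C)$. □

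Now consider a policy which never searches a box of weight zero. If search $(i,k)$ is made at stage $n$, write $d_n=d_{ik}$ and $t_n=a_{i,k+1}$. For $j\ne i$ and a function $h$, put

$$Y_{nj}(h)=w_i\int_{a_i}^{t_n}h(s\vee a_j)\,ds+d_n\int_{a_j}^{t_n\vee a_j}h(s)\,ds.$$

THEOREM 2.2. *For any such policy,* $E\sum_n\sum_{j\ne I_n}Y_{nj}(S_j)\le R-C$.

PROOF. Fix $i\ne j$ and follow the nonnegative quantity

$$\int_{a_i\wedge a_j}^\infty S_i(s\vee a_i)S_j(s\vee a_j)\,ds+\int_{a_i\vee a_j}^\infty S_i(s)S_j(s)\,ds.$$

Its initial value is $2\langle S_i,S_j\rangle$. A search of box $i$ changes $a_i$ to $t_n$, and $S_i(s\vee a_i)-S_i(s\vee t_n)=d_n1_{\{s<t_n\}}$. The two integrals therefore decrease by

$$w_iw_j(t_n\wedge a_j-a_i\wedge a_j)+d_n\int_{a_j}^{t_n\vee a_j}S_j\qquad\text{and}\qquad w_i\int_{a_i\vee a_j}^{t_n\vee a_j}S_j,$$

respectively. These amounts add up to $Y_{nj}(S_j)$. In the same way a search of box $j$ lowers the quantity by $Y_{ni}(S_i)$, and other searches leave it unchanged. Sum over stages and over pairs. □

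A policy *acts in blocks* if it repeatedly selects a box and searches it $\tau\ge1$ times. Here $\tau$ is a finite stopping time for the new observations in that box, chosen on the basis of the earlier observations. Let $\mathscr G_m$ be generated by the $\alpha$'s and $Z$'s of the searches preceding block $m$.

DEFINITION 2.1. A policy which acts in blocks and never searches a box of weight zero is *locally efficient* if each block has a threshold $\gamma\ge0$, determined by the earlier observations, with the following properties.

(A) At the start of block $m$, for every $j$ and every $\ell\ge0$,
$$E\Big[S_j(a_j+\ell)+\gamma\int_{a_j}^{a_j+\ell}S_j\,\Big|\,\mathscr G_m\Big]\ge w_j.$$

(B) Before each search of the block, given the observations so far, the expected weight removed in the rest of the block is at least $\gamma$ times the expected sum of the costs of those searches.

THEOREM 2.3. *If $\sigma$ is locally efficient, then $\varphi_\sigma\le R+2\sqrt{RC}+2C$. If also the rows are independent, then $\varphi_\sigma\le R$.*

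PROOF. Let block $m$ be made in box $i=i(m)$, and let $\sum'$ denote a sum over its stages. If the run has already stopped, the block is empty. For $j\ne i$ put

$$h_{mj}(s)=E[S_j(s)\mid\mathscr G_m],\qquad L_n=\int_{a_j}^{t_n\vee a_j}h_{mj}.$$

Within the block $L_n$ is nonnegative and nondecreasing. It is a function of the $Z$'s and of the observations before stage $n$, and (B) remains true conditionally on all the $Z$'s. Write $L_n$ as the sum of its increments and apply (B) to each increment. This gives $E\sum'd_nL_n\ge E\sum'\gamma c_iL_n$. By (2.2) and (A),

$$E\sum{}'Y_{nj}(h_{mj})\ge E\sum{}'c_i\,[h_{mj}(t_n\vee a_j)+\gamma L_n]\ge E\sum{}'c_iw_j,\tag{2.3}$$

where the expectations are taken on the event $\{i(m)=i\}$.

It remains to replace $h_{mj}$ by $S_j$. Their difference vanishes on $[0,a_j]$, so

$$\sum{}'Y_{nj}(S_j-h_{mj})=\langle S_j-h_{mj},\kappa_m\rangle,\qquad\kappa_m(s)=\sum{}'\big[w_i1_{\{a_i\le s<t_n\}}+d_n1_{\{s<t_n\}}\big].$$

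Put $\xi_m=\kappa_m-E[\kappa_m\mid\mathscr G_m]$. The expected total correction from the first $m_0$ blocks is

$$D=E\Big\langle S,\sum_{m\le m_0}\xi_m\Big\rangle-\sum_iE\Big\langle S_i,\sum_{m\le m_0}1_{\{i(m)=i\}}\xi_m\Big\rangle.$$

The $\kappa_m$ are nonnegative, and those belonging to box $i$ have sum at most $2S_i$. Hence

$$\sum_mE\,1_{\{i(m)=i\}}\|\xi_m\|^2\le\sum_mE\,1_{\{i(m)=i\}}\|\kappa_m\|^2\le4C_i.$$

The $\xi_m$ are martingale differences in $L^2(0,\infty)$, and $i(m)$ is $\mathscr G_m$-measurable. Orthogonality and the Cauchy–Schwarz inequality give $|D|\le2\sqrt{RC}+2C$. If the rows are independent, then $S_j$ and $\kappa_m$ are conditionally independent given $\mathscr G_m$ for $j\ne i(m)$, and so $D=0$.

By (2.3) and Theorem 2.2, the first $m_0$ blocks contribute at most $R-C+|D|$ to $\sum_{i\ne j}X_{ij}(\sigma)$. Let $m_0\to\infty$ and use (2.1). □

**3. The B.B.K. rule under the mixture condition.** Let $\theta$ be a random element of a standard Borel space, with $(\theta,\{\alpha_{ik}\})$ independent of the location of the object. Write $E_\theta$ for expectation given $\theta$, and put

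$$\lambda_{ik}=E[d_{ik}\mid\theta,\alpha_{i1},\dots,\alpha_{ik}]/c_i.$$

DEFINITION 3.1. The *mixture condition* holds if the rows are conditionally independent given $\theta$ and $\lambda_{i0}\ge\lambda_{i1}\ge\cdots$ a.s. for each $i$.

For constant $\theta$ this is exactly Hall's hypothesis of independence and the S.M.C. We assume the mixture condition throughout this section. Since a policy bases its choices on what it has seen, the rows remain independent given $\theta$ and the history. Each row then has its conditional law given $\theta$ and its own observed entries.

DEFINITION 3.2. At each stage let $\rho_i$ be the conditional mean of $\lambda_i$ given all observations so far. The *B.B.K. rule* $f$ searches any box with the largest $\rho_i$.

The current probability of success per unit cost in box $i$ is $\rho_i/\sum_jw_j$, so this is the rule of Section 1. We have $w_{ik}=c_i\sum_{l\ge k}E[\lambda_{il}\mid\theta,\alpha_{i1},\dots,\alpha_{ik}]$. Thus $\lambda_{ik}>0$ whenever $w_{ik}>0$, and $f$ never searches a box of weight zero.

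We first bound $\varphi^*$ from below. Put $M_{ij}=c_ic_j\sum_{k,l}E\min(\lambda_{ik},\lambda_{jl})$.

THEOREM 3.1. *Under the mixture condition,* $\varphi^*\ge C+\sum_{i<j}M_{ij}$.

PROOF. Let $\sigma$ be a policy of finite cost which may use $\theta$. Let $B_{kl}$ be the event that search $(i,k)$ is made after at most $l$ searches of box $j$. Define $B'_{lk}$ with the two boxes interchanged. The event $B_{kl}$ is determined by $\theta$, the rows other than $j$, and $\alpha_{j1},\dots,\alpha_{jl}$. Therefore

$$X_{ij}(\sigma)=c_i\sum_{k,l}E[d_{jl};B_{kl}]=c_ic_j\sum_{k,l}E[\lambda_{jl};B_{kl}].\tag{3.1}$$

The events $B_{kl}$ and $B'_{lk}$ are disjoint, and one of them occurs if $\lambda_{ik}\lambda_{jl}>0$. Hence $X_{ij}(\sigma)+X_{ji}(\sigma)\ge M_{ij}$. Now use equality in (2.1). □

THEOREM 3.2. *Let $\mathscr F_{ik}$ be generated by $\theta$ and the $\alpha$'s and $Z$'s of the first $k$ searches of box $i$. Under the mixture condition, on $\{w_{ik}>0\}$,*

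$$E[S_i(a_{ik}+\ell)\mid\mathscr F_{ik}]\ge w_{ik}e^{-\lambda_{ik}\ell},\qquad\ell\ge0.$$

PROOF. Drop the subscript $i$ and call the left side $h(\ell)$. Let $\Lambda(s)=\lambda_l$ on $[a_l,a_{l+1})$. The variable $a_{l+1}$ does not involve $\alpha_{l+1}$ or later entries. So in the sum below we may replace $d_l$ by $c\lambda_l$ and then apply (2.2):

$$w_k-h(\ell)=\sum_{l\ge k}E[d_l1_{\{a_{l+1}\le a_k+\ell\}}\mid\mathscr F_k]=\int_0^\ell E[\Lambda(a_k+s)S(a_k+s)\mid\mathscr F_k]\,ds.$$

Thus $h$ is absolutely continuous, $h(0)=w_k$, and $h'\ge-\lambda_kh$ almost everywhere. □

THEOREM 3.3. *Under the mixture condition,* $R\le(\pi/2)\varphi^*$.

PROOF. Define the nonincreasing functions

$$U_i(s)=c_i\sum_kE_\theta[\lambda_{ik}e^{-\lambda_{ik}s}],\qquad T_i(s)=c_i\sum_kE_\theta[\lambda_{ik}1_{\{\lambda_{ik}s<1\}}].$$

Given $\mathscr F_{ik}$ and the event $\{a_{ik}\le s<a_{i,k+1}\}$, lack of memory shows that $S_i(s+\cdot)$ has the law which $S_i(a_{ik}+\cdot)$ has given $\mathscr F_{ik}$. Theorem 3.2 therefore yields, for $b>0$,

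$$\begin{aligned}\int_0^bE_\theta S_i&=\int_0^\infty E_\theta[S_i(s)-S_i(s+b)]\,ds\\&\le\sum_kE_\theta\big[w_{ik}(1-e^{-\lambda_{ik}b})(a_{i,k+1}-a_{ik});\,w_{ik}>0\big]=\int_0^bU_i.\end{aligned}$$

A nonnegative nonincreasing function $h$ is almost everywhere a mixture of indicators of intervals starting at 0. It follows that $\langle E_\theta S_i,h\rangle\le\langle U_i,h\rangle$. Using this twice, together with conditional independence, we get

$$E_\theta\langle S_i,S_j\rangle\le\langle U_i,U_j\rangle,\qquad i\ne j.\tag{3.2}$$

We need four further facts.

First, $U_i(s)=\int_0^\infty T_i(s/z)e^{-z}dz$. By Minkowski's inequality,
$$\Big\|\sum_iU_i\Big\|\le\int_0^\infty\sqrt z\,e^{-z}dz\ \Big\|\sum_iT_i\Big\|=\frac{\sqrt\pi}2\Big\|\sum_iT_i\Big\|.$$

Second, for $\lambda,\mu>0$ the functions $\lambda1_{\{\lambda s<1\}}$ and $\mu1_{\{\mu s<1\}}$ have inner product $\min(\lambda,\mu)$. Hence $E\langle T_i,T_j\rangle=M_{ij}$ for $i\ne j$.

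Third, $\lambda e^{-\lambda s}$ and $\mu e^{-\mu s}$ have inner product $\lambda\mu/(\lambda+\mu)\ge\frac12\min(\lambda,\mu)$. Hence $\|U_i\|^2\ge\frac12\|T_i\|^2$.

Fourth, by Jensen's inequality,
$$E\|T_i\|^2\le c_i^2\sum_{k,l}E\min(\lambda_{ik},\lambda_{il})\le2c_i^2\sum_k\sum_{l\ge k}E\lambda_{il}=2C_i.$$

Combining these with (3.2),

$$\begin{aligned}R-C&\le\frac\pi4E\Big\|\sum_iT_i\Big\|^2-\frac12\sum_iE\|T_i\|^2\\&\le\frac\pi2\sum_{i<j}M_{ij}+\Big(\frac\pi2-1\Big)C.\end{aligned}$$

Theorem 3.1 completes the proof. □

The next theorem controls the effect of dependence uniformly over all priors.

THEOREM 3.4. *Under the mixture condition,* $\varphi_f\le C+\frac{12}{11}(R-C)$.

PROOF. Let $g(u)=\int_0^1e^{-us}ds$, so that $e^{-u}=1-ug(u)$. We begin by showing that

$$(v-u)\,[g(1)-g(u)]\le(v-1)^2/12,\qquad u,v\ge0.\tag{3.3}$$

This is clear for $u=1$. Otherwise the left side equals $q(u)(v-u)(u-1)$, where $q(u)=[g(u)-g(1)]/(1-u)$. Since $g$ is convex and decreasing, $q$ is positive and nonincreasing.

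If $u\ge\frac13$, then $q(u)\le q(\frac13)=0.327\ldots<\frac13$, while $(v-u)(u-1)\le(v-1)^2/4$. If $u<\frac13$, only $v<u$ need be considered. Then $z=(u-v)/(1-v)$ lies in $(0,\frac13)$, and

$$(v-u)(u-1)=z(1-z)(1-v)^2\le\tfrac29(1-v)^2.$$

Also $q(u)\le q(0)=1/e<\frac38$. This proves (3.3).

Now fix $i\ne j$, and write $E_n$ for expectation restricted to $\{I_n=i\}$. On this event put

$$\ell=(t_n-a_j)^+,\qquad u=\lambda_j\ell,\qquad v=\lambda_i\ell.$$

Since $\lambda_i\le w_i/c_i$ and $w_it_n\le c_i(Z_{i0}+\dots+Z_{i,n-1})$, both $v$ and $w_i\ell$ have moments of all orders. Let $\mathscr H_n$ be generated by the $\alpha$'s of the first $n-1$ searches and the $Z$'s of the first $n$. Then $\ell$ is $\mathscr H_n$-measurable, and the definition of $f$ gives

$$E[v-u\mid\mathscr H_n]=\ell(\rho_i-\rho_j)\ge0.\tag{3.4}$$

By (2.2), the first term of $Y_{nj}(S_j)$ has the same mean as $c_iS_j(a_j+\ell)$. Given $\theta$ and $\mathscr H_n$, the variable $d_n$ has mean $c_i\lambda_i$ and is independent of $S_j$. Theorem 3.2, followed by (3.3) and (3.4), gives

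$$\begin{aligned}E_nY_{nj}(S_j)&\ge E_n\,c_iw_j[e^{-u}+vg(u)]\\&=E_n\,c_iw_j[1+(v-u)g(u)]\\&\ge E_n\,c_iw_j[1-(v-1)^2/12].\end{aligned}\tag{3.5}$$

To bound the last term, let $Q_n$ be the value of $w_iw_j\lambda_i\,[(a_i-a_j)^+]^2$ after $n$ searches. It cannot increase when a box other than $i$ is searched. On $\{I_n=i\}$, monotonicity of $\lambda_{ik}$ gives $Q_n\le(w_i-d_n)w_j\lambda_i\ell^2$, and so

$$Q_n-Q_{n-1}\le w_j\lambda_i\,w_i\int_{a_i}^{t_n}2(s-a_j)^+ds-d_nw_j\lambda_i\ell^2.$$

By (2.2), $E(Q_n-Q_{n-1})\le E_n\,c_iw_j(2v-v^2)$. Since $Q_0=0$ and $Q_{n_0}\ge0$, it follows that

$$\sum_{n\le n_0}E_n\,c_iw_j(v-1)^2\le\sum_{n\le n_0}E_n\,c_iw_j.$$

Insert this in (3.5) and let $n_0\to\infty$. The result is $\sum_nE_nY_{nj}(S_j)\ge\frac{11}{12}X_{ij}(f)$. Sum over $i\neq j$, and apply Theorem 2.2 and (2.1). □

We can now prove the main result.

THEOREM 3.5. *Suppose that $\varphi<\infty$ and the mixture condition holds. Then the B.B.K. rule has the following properties, which remain true with $\varphi$ in place of $\varphi^*$.*

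(i) $\varphi_f\le(6\pi/11)\varphi^*$.

(ii) $\varphi_f\le(\pi/2)\varphi^*+5\sqrt{C\varphi^*}$.

(iii) *If the rows are also unconditionally independent, then* $\varphi_f\le(\pi/2)\varphi^*$.

(iv) *Let $0\le\delta<1$. Suppose that at every stage $n$ of $f$, and for every $j$, the posterior mean of $\min(1,\lambda_{I_n}/\lambda_j)$ is at least $1-\delta$, the minimum being read as 1 if $\lambda_j=0$. Then* $\varphi_f\le\varphi^*/(1-\delta)$.

When $\theta$ is constant, (iv) applies with $\delta=0$ and is Hall's theorem.

PROOF. Part (i) follows from Theorems 3.3 and 3.4.

For (ii) and (iii), regard each search as a block, with $\gamma=\max_i\rho_i$. Then (B) holds with equality. By Theorem 3.2 and Jensen's inequality,
$$E[S_j(a_j+s)\mid\mathscr G_m]\ge w_je^{-\rho_js}\ge w_je^{-\gamma s},$$
which implies (A). So $f$ is locally efficient. Apply Theorems 2.3 and 3.3, noting that $C\le\varphi^*$ and $\sqrt{2\pi}+2<5$.

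For (iv), use the events $B_{kl}$ of Theorem 3.1 for the policy $f$. On $B_{kl}$ let $\zeta_k$ be the value of $\min(1,\lambda_i/\lambda_j)$ when search $(i,k)$ is made. Monotonicity gives $\min(\lambda_{ik},\lambda_{jl})\ge\zeta_k\lambda_{jl}$ on this event. The variable $\zeta_k1_{B_{kl}}$ is determined by the same variables as $B_{kl}$. The calculation (3.1) therefore shows that

$$c_ic_j\sum_{k,l}E[\zeta_k\lambda_{jl};B_{kl}]=E\sum_n1_{\{I_n=i\}}c_iw_j\min(1,\lambda_i/\lambda_j)\ge(1-\delta)X_{ij}(f).$$

Adding the corresponding inequality for the events $B'_{lk}$ gives $M_{ij}\ge(1-\delta)[X_{ij}(f)+X_{ji}(f)]$. Now apply (2.1) and Theorem 3.1. □

**4. The search problem without monotonicity.** We return to an arbitrary law for the array. Here $f$ has no bounded ratio (Section 5(c)), so the searcher must look further ahead.

Consider a block in box $i$ whose length $\tau$ has finite mean. Its *yield* is the expected weight it removes, divided by $c_iE\tau$. Both expectations are conditional on all earlier observations in all boxes. Let $\gamma_i$ be the supremum of these yields, and let $\gamma=\max_i\gamma_i$. Then $\gamma>0$ as long as some weight remains.

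DEFINITION 4.1. A *block index rule* $\hat f$ is a policy which acts in blocks and always chooses a block of yield $\gamma$.

Such a block exists. An adapted integrable reward sequence which is bounded above and tends to $-\infty$ has an optimal stopping time [1, Chapter 4]. Apply this in a box with $\gamma_i=\gamma$, the reward after $k\ge1$ searches being the weight removed less $\gamma c_ik$. The value is 0, because blocks with yield near $\gamma$ have bounded mean length. An optimal stopping time thus has finite mean and yield $\gamma$.

For independent rows, $\hat f$ is the forwards induction form of the index rule [2]. Under Hall's hypotheses, $f$ is a block index rule.

THEOREM 4.1. *For every law of the array with $\varphi<\infty$, a block index rule satisfies*

$$\varphi_{\hat f}\le\min\{5\varphi,\ 2\varphi+4\sqrt{C\varphi}\}.$$

*Under the mixture condition it also satisfies* $\varphi_{\hat f}\le(\pi/2)\varphi^*+5\sqrt{C\varphi^*}$.

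PROOF. We show that $\hat f$ is locally efficient. Property (B) holds with equality before the first search of a block. If it failed with positive probability before a later search, stopping there on that event would produce a yield above $\gamma$. So (B) holds, and it implies that no box of weight zero is searched.

For (A), let $\tau$ count those future searches $(j,l)$ for which $a_{j,l+1}\le a_j+\ell$. Given $\mathscr G_m$ and all the $Z$'s, either $\tau=0$, or $\tau\ge1$ is a bounded stopping time for box $j$. Hence

$$E[w_j-S_j(a_j+\ell)\mid\mathscr G_m]\le\gamma c_jE[\tau\mid\mathscr G_m]=\gamma E\Big[\int_{a_j}^{a_j+\ell}S_j\,\Big|\,\mathscr G_m\Big],$$

where the equality follows from (2.2). This is (A).

Theorems 2.1 and 2.3 now give $\varphi_{\hat f}\le2\varphi+C+2\sqrt{C(2\varphi-C)}$. The first assertion follows, since $C\le\varphi$, $C(2\varphi-C)\le\varphi^2$ and $1+2\sqrt2<4$. For the second, use Theorem 3.3 in place of Theorem 2.1. □

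**5. Applications and examples.** We describe some models covered by the theorems, and then show how far the bounds are sharp.

(a) *Adaptive search with an arbitrary prior.* Suppose that, given $\theta=(P_1,\dots,P_N)$, the $\alpha_{ik}$ are independent and $\alpha_{ik}$ has law $P_i$. The mixture condition holds whatever the joint prior of $P_1,\dots,P_N$. Hence $\varphi_f\le1.714\,\varphi$ whenever $\varphi<\infty$. This covers hierarchical priors, and priors in which an unknown property of the object affects every box.

If the $P_i$ are independent, the factor is at most $\pi/2$. This includes the parametric and Dirichlet models of [3, Section 5], without the restrictions on their parameters used there to obtain the S.M.C. It also includes the example in [3] where $f$ is not optimal.

(b) *The constants $\pi/2$ and 2 cannot be lowered.* We adapt two examples with exponential job sizes. The factor 2 comes from Motwani, Phillips and Torng [9]. The factor $\pi/2$ is implicit in Merlis et al. [8], whose ratios for unknown and known means approach 2 and about 1.274.

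Take $c_i=1$ and $p_i=1/N$, and let $M\ge2$. Let $x_1,\dots,x_N$ be independent with density proportional to $x^{-3/2}$ on $[M,M^2]$. Given these, let the $\alpha_{ik}$ be independent, equal to 0 with probability $1/x_i$ and to 1 otherwise. Let $K_i$ be the position of the first zero in row $i$, and put

$$A=E\min(K_1,K_2),\qquad B=E\min(x_1,x_2).$$

Then $B\ge M$ and $A\ge E[x_1x_2/(x_1+x_2)]\ge M/2$. Substituting $x_1=Me^s$ and $x_2=Me^t$, and integrating over $[0,\log M]^2$, we find

$$\frac{2A}B\ge\frac{\iint\operatorname{sech}((s-t)/2)\,ds\,dt}{\iint e^{-|s-t|/2}\,ds\,dt}\longrightarrow\frac{2\pi}4=\frac\pi2\qquad(M\to\infty).\tag{5.1}$$

The sequence $P(K_i>k)=E(1-1/x_i)^k$ is log-convex, so $r_k=P(K_i=k+1\mid K_i>k)$ is nonincreasing. Theorem 3.1 therefore applies with constant $\theta$ and $\lambda_{ik}=r_k1_{\{K_i>k\}}/N$. Here

$$M_{ij}\ge\frac2N\sum_{l<k}P(K_1=k+1)P(K_2>l)=\frac2NE\min(K_1-1,K_2)\ge\frac2N(A-1).$$

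So every policy costs at least $(N-1)(A-1)$.

A searcher who is told $\theta=(x_1,\dots,x_N)$ can exhaust the boxes in increasing order of $x_i$, at expected cost at most $M^2+(N-1)B/2$. Let $N\to\infty$ and then $M\to\infty$. By (5.1), the constant in Theorem 3.5(iii) is best possible relative to $\varphi^*$. We do not claim that it is best possible relative to $\varphi$ for independent rows.

To obtain lower bounds relative to $\varphi$, add a dependent box 0 with $c_0=1$ and $p_0=\varepsilon=1/(3NM^2)$, and multiply the other $p_i$ by $1-\varepsilon$. Let $y$ be either $(x_1,\dots,x_N)$ or $(K_1,\dots,K_N)$. Put $\alpha_{0k}=\psi(y)$ for all $k$, where $\psi$ is a Borel injection into $(0,\frac12)$. One search of box 0 then reveals $y$.

Every block in box 0 has yield at most $\varepsilon$. Until box 0 is searched, a single search of any other box of positive weight has yield at least $(1-\varepsilon)/(NM^2)>\varepsilon$. Thus both $f$ and $\hat f$ leave box 0 until last, and each costs at least $(1-\varepsilon)(N-1)(A-1)$.

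On the other hand, one may search box 0 once, exhaust the other boxes in increasing order of $y_i$, and return to box 0. This shows that

$$\varphi\le2+M^2+\tfrac12(N-1)E\min(y_1,y_2).$$

Also $C\le M^2$, and $\varphi\ge(1-\varepsilon)(N+1)/2$ because the first searches of the boxes occur at distinct stages. As $N\to\infty$, therefore, $C/\varphi\to0$, and both $\varphi_f/\varphi$ and $\varphi_{\hat f}/\varphi$ have lower limit at least $2(A-1)/E\min(y_1,y_2)$.

For $y=(x_i)$ the model is of the type in (a), and by (5.1) this bound has lower limit at least $\pi/2$ as $M\to\infty$. For $y=(K_i)$ it tends to 2.

Now take suprema over all problems with $C\le\eta\varphi<\infty$. Together with Theorems 3.5(ii) and 4.1, the examples give

$$\lim_{\eta\downarrow0}\ \sup_{\text{mixture condition}}\frac{\varphi_f}\varphi=\frac\pi2,\qquad\qquad\lim_{\eta\downarrow0}\ \sup_{\text{all laws}}\frac{\varphi_{\hat f}}\varphi=2.$$

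(c) *The mixture condition cannot simply be omitted for the B.B.K. rule.* Take two boxes with unit costs and $p_2=1/K$, where $K\ge2$ is an integer. Let $\alpha_{11}=1$, $\alpha_{12}=0$, and $\alpha_{2k}=(K-k)/(K-k+1)$ for $k\le K$. The B.B.K. rule begins with $K$ searches of box 2, so $\varphi_f\ge K-1$. Searching box 1 twice at the start gives $\varphi\le3$.
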